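# Artificial Grouping by Kernel-Weighted Convex Clustering Is Inconsistent for Every Tuning Parameter With Two or More Predictors

Claude

*Autonomous unpublished manuscript*

**Keywords:** convex clustering | inconsistency | nearest-neighbor regression | partitioning estimators | rigidity

## ABSTRACT

Although step functions can approximate any continuous regression function, estimating the steps requires groups that shrink in diameter while growing in size. The VarGuid procedure of Liu and Lu obtains its groups by convex clustering. We ask whether any value of the fusion parameter makes the resulting nonlinear correction consistent. We consider predictors with a positive density on a convex body, and smooth kernel weights at any bandwidth well above the connectivity scale. With two or more predictors, the answer is no.

The reason is a dichotomy along the whole clustering path. Under weak fusion, nearly every observation remains a singleton, and nearly all of the sample keeps its geometry down to the nearest-neighbor scale. The predictor then has the error distribution of the one-nearest-neighbor rule. Under all stronger fusion, every center withdraws a fixed distance from the boundary, which leaves a persistent bias. In particular, convex clustering needs $n-o(n)$ groups to reach vanishing distortion. With one predictor, $o(n)$ groups suffice.

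## 1 | Introduction

Although data-adaptive groups are a natural way to repair a misspecified linear model, their usefulness depends on how they behave as the sample grows. Existing theory follows two lines. One proves that partitioning estimators are consistent when their cells become small but remain well populated [1, 2]. The other studies convex clustering [3–5] as a means of recovering a fixed number of true clusters [6–9]. Neither shows whether convex clustering can supply the partition that regression needs when the predictors have no true clusters.

This question arises in the VarGuid framework of Liu and Lu [10]. They fit a linear backbone, fuse the predictor vectors into artificial groups, and give each group an intercept. A new observation receives the intercept of the nearest fused center. The correction is interpreted as a step-function approximation to the nonlinear part of the mean. In their main illustration, the predictors are uniform on a cube and the omitted term is quadratic.

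To study this interpretation, suppose that

$$
Y_i=m(X_i)+\sigma(X_i)\varepsilon_i,\qquad i=1,\dots,n, \tag{1}
$$

where $X_i\in\mathbb R^p$ does not include the intercept. The clustering path starts with $n$ groups and ends with one. One might expect it to pass through a good regression partition on the way. We show that for $p\ge2$ no point of the path gives a consistent predictor.

There are three contributions. Section 2 establishes a dichotomy for the clustering path and shows that it fails for $p=1$. Section 3 identifies the limiting prediction error under weak fusion. It then proves inconsistency uniformly over the tuning parameter, which covers both cross-validation and oracle tuning. Section 4 gives two examples, and Section 5 concludes. Complete proofs appear in the Supporting Information after the references.

## 2 | The Artificial Groups

### 2.1 | The Grouping Criterion

Write $|\cdot|$ for the Euclidean norm. The centers $u_1,\dots,u_n$ are the unique minimizer of

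$$
\frac12\sum_{i=1}^n|X_i-u_i|^2+\zeta\sum_{i<j}w_{ij}|u_i-u_j|,\qquad \zeta\ge0. \tag{2}
$$

Observations with equal centers form a group. Let $q(\zeta)$ be the number of groups, and let $\mathcal D(\zeta)=n^{-1}\sum_i|X_i-u_i|^2$ be the *distortion*.

Equation (5) of [10] adds to (2) a residual sum of squares, which depends on the centers only through their ties. The center updates (11)–(14) of [10], however, do not involve the response. Moreover, if the backbone residuals sum to zero, an arbitrarily small separation of the centers removes the added term. Every minimizing sequence of centers then converges to the minimizer of (2). We therefore define the groups by (2). We do not study the effects of numerical tolerances or inexact optimization.

### 2.2 | Theoretical Results

**Assumption 1 (Design and weights).**

i. The $X_i$ are i.i.d. with law $\mu$, supported on a compact convex set $\Omega\subset\mathbb R^p$ with nonempty interior. Their density $f$ is continuous and strictly positive on $\Omega$.

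ii. The weights are $w_{ij}=K(|X_i-X_j|/h)$. Here $K\in C^1[0,\infty)$ is nonnegative and nonincreasing, $K(0)=1$, and $K(t)+|K'(t)|\le C(1+t)^{-p-2}$.

iii. The bandwidth $h=h_n\in(0,1]$ is deterministic, and $nh^p/\log n\to\infty$.

The assumption covers Gaussian and exponential weights with fixed or shrinking bandwidth. It also covers equal weights, by taking $h=1$ and $K=1$ on $[0,\operatorname{diam}\Omega]$. The natural scale for the fusion parameter is

$$
\lambda=\zeta nh^{p+1}.
$$

Throughout, "with high probability" means with probability tending to one as $n\to\infty$.

**Theorem 1 (Rigidity under weak fusion).** *Let $p\ge2$ and let Assumption 1 hold. For every $\epsilon>0$ there is $\lambda_0>0$ such that the following holds with high probability, simultaneously for all $\lambda\le\lambda_0$. There is a set $S$ of at least $(1-\epsilon)n$ observations, each forming a group by itself, such that*

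$$
|(u_i-u_j)-(X_i-X_j)|\le\epsilon|X_i-X_j|\qquad\text{for all }i,j\in S. \tag{3}
$$

The next result covers the rest of the path.

**Theorem 2 (Retreat from the boundary).** *Let $p\ge2$ and let Assumption 1 hold. For every $\lambda_0>0$ there is $d_0>0$ such that, with high probability, $B(u_i,d_0)\subset\Omega$ for all $i$ and all $\lambda\ge\lambda_0$.*

**Corollary 1 (No compression at small distortion).** *Under the same conditions, for every $\epsilon>0$ there is $\delta>0$ such that, with high probability, every $\zeta$ with $\mathcal D(\zeta)\le\delta$ satisfies $q(\zeta)\ge(1-\epsilon)n$.*

The restriction on the dimension is necessary.

**Proposition 1 (One predictor).** *Let $p=1$ and let Assumption 1 hold. If $\lambda=\lambda_n$ is deterministic, $\lambda\to0$ and $\lambda/h^2\to\infty$, then $\mathcal D(\zeta)\to0$ and $q(\zeta)/n\to0$ in probability.*

The proof of Theorem 1 first shows that fusion nearly preserves the directions between neighbors. When $p\ge2$, a direction-preserving map is a dilation plus a translation, and this gives rigidity at scale $h$. The optimality equations then carry rigidity down to individual observations. The proof of Theorem 2 is a level-set iteration on the weight graph.

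*Remark 1.* Convex clustering is often motivated as a relaxation of $k$-means [4]. Yet $k$-means reaches distortion $\delta$ with $O(\delta^{-p/2})$ centers, whatever the sample size. Corollary 1 shows that the relaxation needs almost $n$ centers.

#### 2.2.1 | Novelty of the Results

The closest work is by Dunlap and Mourrat [9, 11]. For equal weights and two nearby balls, they prove that the partition jumps from one group to at least three, and they expect it to shatter into many more [11]. They also show, as do Nguyen and Mamitsuka [12], that an equal-weight group lies in a ball whose radius is proportional to its size. This already obstructs groups of intermediate size. It relies on all members of a group feeling the same outside force, which fails for kernel weights.

For exponential weights with shrinking bandwidth, [9] introduces the scaling of $\lambda$ used here and proves mean-square convergence of the centers when $\lambda$ is large. Mean-square bounds, including those of Tan and Witten [6] and the recent general-graph bounds of Rosen and Xu [8], do not detect exact ties. Exact-recovery results [7] require separated clusters. Radchenko and Mukherjee [13] analyze the $\ell_1$ penalty, which reduces to univariate problems.

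To our knowledge, Theorem 1 is the first result that counts the groups formed by localized weights in a connected population. We also know of no earlier version of Theorem 2 or of the prediction bounds below. The main difficulty is the range $h^2\ll\lambda\ll1$, where fusion dominates data fidelity at the scale of the bandwidth.

Several techniques are borrowed. The passage from sums to integrals follows García Trillos and Slepčev [14]. Lemma 2 is a quantitative continuum form of the rigidity of parallel redrawings [15]. Step 3 of Lemma 3 is the argument behind Allard's strong constancy lemma, as used in [16]. The iteration in Appendix C is De Giorgi's [17]. Order preservation for $p=1$ is due to Chiquet, Gutierrez and Rigaill [18].

## 3 | Nonlinear Prediction With the Artificial Groups

### 3.1 | The Grouped Predictor

Let $c_1,\dots,c_q$ be the distinct centers, with Voronoi cells $V_1,\dots,V_q$ in $\Omega$. Let $n_j$, $\bar X_j$ and $\bar Y_j$ be the size and the sample means of group $j$. If the backbone has slope $b$, the predictor of [10] is

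$$
\hat m_{\zeta,b,\nu}(x)=\bar Y_j+b^\top(x-\bar X_j)-\nu/n_j,\qquad x\in V_j. \tag{4}
$$

The scalar $\nu$ is the Lagrange multiplier for the constraint that the group intercepts sum to zero. Penalizing this constraint, or dropping it, changes only $\nu$. We measure accuracy by the excess prediction risk $R(\hat m)=\int(\hat m-m)^2\,d\mu$.

**Assumption 2 (Response).** In (1), $m$ and $\sigma$ are continuous, and $\bar\sigma^2=\mathbb E\,\sigma(X_1)^2>0$. The $\varepsilon_i$ are i.i.d., independent of the design, with mean zero and variance one.

### 3.2 | Prediction Risk Along the Path

**Theorem 3 (Nearest-neighbor behavior).** *Let $p\ge2$ and let Assumptions 1 and 2 hold. For all $\epsilon,L>0$ there is $\lambda_0>0$ such that, with high probability, the following hold for all $\lambda\le\lambda_0$, $|b|\le L$ and $\nu\in\mathbb R$.*

*(a) For a new point $X_0\sim\mu$, the law of $\hat m_{\zeta,b,\nu}(X_0)-m(X_0)+\nu$ given the training data is within $\epsilon$ of the law of $\sigma(X_1)\varepsilon_1$ in the bounded Lipschitz metric.*

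*(b) $R(\hat m_{\zeta,b,\nu})\ge\bar\sigma^2-\epsilon$.*

Call $m$ *curved* if there is a direction $\theta_0$ such that $m$ is not affine on any nondegenerate segment in $\Omega$ parallel to $\theta_0$. Strictly convex functions are curved, as are additive functions with a nonaffine analytic component. Every polynomial of degree at least two is curved: take a direction in which its leading form does not vanish.

**Theorem 4 (Inconsistency for every tuning).** *Let $p\ge2$, let Assumptions 1 and 2 hold, and let $m$ be curved. For every $L>0$ there is $c>0$ such that, with high probability,*

$$
\inf_{\zeta\ge0}\ \inf_{|b|\le L,\ \nu\in\mathbb R}R(\hat m_{\zeta,b,\nu})\ge c.
$$

*Remark 2.* The infimum is taken after the data are seen. No rule for selecting $\zeta$ is therefore consistent, for any backbone estimator that is bounded in probability. For $\lambda\ge\lambda_0$, the proof bounds the risk of every function that is affine on each $V_j$. Group-specific slopes would not remove the bias.

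#### 3.2.1 | Connection to Nearest-Neighbor Regression

When $\zeta=0$, $b=0$ and $\nu=0$, Equation (4) is the one-nearest-neighbor rule. Its expected excess risk tends to $\bar\sigma^2$ [19], so the constant in Theorem 3(b) is sharp. By Theorem 2, vanishing distortion forces $\lambda\to0$. Fusion with vanishing distortion therefore removes asymptotically none of that rule's variance.

## 4 | Applications

### 4.1 | The Partially Linear Example

Equation (3) of [10] takes $X$ uniform on $[-1,1]^6$ and $m(x)=x_1+\dots+x_5-x_6^2$. This function is curved, so Theorem 4 applies. The best linear predictor has excess risk $\operatorname{Var}(X_{16}^2)=4/45\approx0.089$. With error variance $0.2$, grouping with vanishing distortion has excess risk at least $0.2-o_P(1)$, which is more than twice as large. A coarser grouping may still improve on the linear fit, as reported in [10], but its excess risk cannot tend to zero.

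### 4.2 | One Predictor Versus Two

Take Gaussian weights and $\zeta=1$, and choose $h$ so that $nh^p=n^{1/5}$. An isolated pair of observations fuses as soon as its distance is at most $2\zeta w_{ij}$. Nearest neighbors meet this condition by a diverging factor. For $p=1$, Proposition 1 accordingly gives $o_P(n)$ groups. For $p=2$, we have $\lambda=n^{-1/5}$, and Theorem 1 gives $n-o_P(n)$ singletons. Univariate fusion paths are thus a poor guide to multivariate behavior.

## 5 | Conclusions

With at least two predictors, kernel-weighted convex clustering cannot merge an appreciable part of the sample without pulling all centers away from the boundary. Nearest-center prediction consequently retains either variance or bias. A grouped correction intended to recover a nonlinear mean should use a partition whose resolution is controlled directly [1, 2].

The results are asymptotic in fixed dimension. They do not cover $k$-nearest-neighbor weights, random-forest proximities, or bandwidths with $nh^p=O(\log n)$. The bias bound uses the nearest-center rule of [10]. For $p=1$, we have shown that compression is possible but have not determined the prediction risk.

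# Supporting Information

## Appendix A | Preliminaries

Put $N=nh^p$, $e(y)=y/|y|$ and $\Gamma(\xi)=(1+|\xi|)^{-p-2}$. The constants $c,C$ depend only on $p,\Omega,f,K$. Fix $r_0\in(0,1]$ with $K(2r_0)\ge1/2$, and set $r=r_0h$. Let $\eta$ be a smooth radial probability density supported in $B(0,1/2)$ with $\eta(0)>0$, and let $\eta_r=r^{-p}\eta(\cdot/r)$. Convexity gives $\operatorname{vol}(\Omega\cap B(x,t))\ge ct^p$ for $x\in\Omega$ and $t\le1$.

Projection onto $\Omega$ shows that every $u_i$ lies in $\Omega$. The optimality conditions for (2) are

$$
X_i-u_i=\zeta\sum_kw_{ik}z_{ik}, \tag{A1}
$$

where $z_{ik}=-z_{ki}$, $|z_{ik}|\le1$, and $z_{ik}=e(u_i-u_k)$ whenever $u_i\ne u_k$. For a scalar or vector array $v$, define

$$
T(v)=\frac1{nNh}\sum_{i<k}w_{ik}|v_i-v_k|.
$$

Comparing the minimizer of (2) with the data themselves gives

$$
\tfrac12\mathcal D(\zeta)+\lambda T(u)\le\lambda T(X). \tag{A2}
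$$

We use four standard facts.

- **(F1)** If $\mathcal S$ is the Hardy–Littlewood maximal operator $\mathcal M$ or a second-order Riesz transform $\partial_k\partial_l\Delta^{-1}$, then $\operatorname{vol}\{|\mathcal Sg|>t\}\le C\|g\|_1/t$ [20].
- **(F2)** For smooth, compactly supported $F$, we have $|F(x)-F(y)|\le C|x-y|\{\mathcal M|DF|(x)+\mathcal M|DF|(y)\}$ [21].
- **(F3)** A finite family of closed balls in $\mathbb R^p$ has a subfamily that covers all the centers and covers no point more than $C$ times (Besicovitch) [22].
- **(F4)** For $p\ge2$ and $\psi\in C^1(\Omega)$, we have $\min_t\|\psi-t\|_{L^{p/(p-1)}(\Omega)}\le C\|\nabla\psi\|_{L^1(\Omega)}$ [22].

Call an index $i$ *$M$-spread* if $\#\{k\ne i:|X_k-X_i|\le t\}\le Mnt^p$ for all $t>0$. Let $V_i^0$ be the Voronoi cell of $X_i$ in $\Omega$, relative to the original sample.

**Lemma 1 (Typical samples).** *There are events $\mathcal E_n$ with $\mathbb P(\mathcal E_n)\to1$ on which the following hold, with deterministic $o(1)$ terms.*

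*(a) There is a partition $\Omega=\bigcup_i\Omega_i$ with $\mu(\Omega_i)=(1+o(1))/n$ and $\sup_{x\in\Omega_i}|x-X_i|=o(h)$, uniformly in $i$.*

*(b) For each integer $M\ge1$, the fraction of indices that are not $M$-spread is at most $C/M+o(1)$.*

*(c) For each integer $M\ge1$, $\mu\{x:\min_i|x-X_i|>Mn^{-1/p}\}\le\exp(-cM^p)+o(1)$.*

*(d) Under Assumption 2, the measure placing mass $\mu(V_i^0)$ at $\sigma(X_i)\varepsilon_i$ converges weakly to the law of $\sigma(X_1)\varepsilon_1$.*

*Proof.* Only countably many convergences are involved. By a diagonal argument, it suffices to prove each in probability.

(a) Choose $\delta_n\to0$ with $\delta_n^{p+2}N/\log n\to\infty$. Take the Voronoi cells of a maximal $\delta_nh$-separated subset of $\Omega$. They have diameter at most $2\delta_nh$ and mass at least $c(\delta_nh)^p$. By Chernoff's inequality and a union bound, all cell counts are within a factor $1\pm\delta_n$ of their means with high probability. Divide each cell into pieces of equal mass, one for each observation in it.

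(b) We may assume that $M$ is large. For $l\in\mathbb Z$, let $Z_l$ be the fraction of observations with more than $M2^{(l-1)p}$ others within distance $2^ln^{-1/p}$. Every index that is not $M$-spread is counted by some $Z_l$. Given $X_i$, the relevant count is binomial with mean at most $C2^{lp}$. The Markov and Chebyshev inequalities give

$$
\mathbb EZ_l\le C\min(2^{lp},\,M^{-2}2^{-lp}).
$$

These bounds do not depend on $n$, and their sum is at most $C/M$. For fixed $l$, moving one observation affects only itself and the observations near its old or new position. The Efron–Stein inequality therefore gives $\operatorname{Var}Z_l=O(1/n)$. Hence $\sum_lZ_l\le C/M+o_P(1)$.

(c) The expectation is at most $(1-cM^p/n)^n$. Moving one observation changes the quantity by at most $CM^p/n$, so its variance tends to zero.

(d) By (a), the cells $V_i^0$ have uniformly vanishing diameter. Fix a bounded Lipschitz function $\varphi$. Given the design, $\sum_i\mu(V_i^0)\varphi(\sigma(X_i)\varepsilon_i)$ has vanishing variance. Its conditional mean is a Riemann sum for the $\mu$-integral of the continuous function $x\mapsto\mathbb E\varphi(\sigma(x)\varepsilon_1)$. ∎

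Suppose that $\psi$ is continuous almost everywhere and $|\psi(\xi)|=O((1+|\xi|)^{-p-1})$. Part (a) and dominated convergence give, uniformly in $x\in\Omega$,

$$
\frac1N\sum_k\psi\Big(\frac{x-X_k}{h}\Big)=\int\psi(\xi)f(x-h\xi)\,d\xi+o(1), \tag{A3}
$$

where $f=0$ outside $\Omega$. In particular $T(X)\le C$, so (A2) yields $\mathcal D(\zeta)\le C\lambda$.

Appendices B–D are deterministic arguments on $\mathcal E_n$. For Theorems 1 and 3, it suffices to prove the conclusions eventually along any sequence of samples in $\mathcal E_n$ with $n\to\infty$ and $\lambda\to0$. Indeed, if no $\lambda_0$ worked for all large $n$, there would be such a sequence of counterexamples. Passing to a subsequence, we may assume that either $h\to0$ or $\inf h>0$.

## Appendix B | Proof of Theorem 1

The case $\lambda=0$ is trivial, so assume $\lambda>0$. For a vector field $u$, let $d_u(x,y)$ be the distance from $u(x)-u(y)$ to the ray $\{t(x-y):t\ge0\}$.

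**Lemma 2 (Directions determine the map).** *Let $p\ge2$, let $B$ be the unit ball, and let $u\in L^1(B;\mathbb R^p)$. There are $a\in\mathbb R^p$ and a scalar $b\ge0$ such that*

$$
\int_B|u(x)-a-bx|\,dx\le C\omega,\qquad \omega=\iint_{B\times B}d_u.
$$

*Proof.* Put $v=u(x)-u(y)$ and

$$
W(x,y)=(x-y)\langle v,y\rangle-v\langle x-y,y\rangle.
$$

This expression is linear in $v$ and vanishes when $v$ is parallel to $x-y$. Hence $|W|\le4d_u$.

Average over $y$ uniform on $B$, for which $\mathbb Ey=0$ and $\mathbb Eyy^\top=sI$ with $s>0$. The terms containing $u(x)$ give $(p-1)s\,u(x)$. The remaining terms are affine in $x$. Thus $\int_B|u-a-Ax|\le C\omega$ for some vector $a$ and matrix $A$. It follows that $\iint d_{x\mapsto Ax}\le C\omega$.

The map $A\mapsto\iint\operatorname{dist}(A(x-y),\mathbb R(x-y))$ is a seminorm that vanishes exactly on scalar matrices. So $|A-bI|\le C\omega$ for some real $b$. If $b<0$, the bound on the distance to the ray gives $|b|\le C\omega$, and we replace $b$ by zero. ∎

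**Lemma 3 (Rigidity at scale $h$).** *There are $\delta_n\to0$ and a set $G$ of $n-o(n)$ indices such that*

$$
|(u_i-u_j)-(X_i-X_j)|\le\delta_n(|X_i-X_j|+h),\qquad i,j\in G. \tag{B1}
$$

*If $h\to0$, then also $\min_{i\in G}\operatorname{dist}(X_i,\partial\Omega)/h\to\infty$.*

*Proof.* If $\inf h>0$, then (A1) gives $|u_i-X_i|\le\zeta n\to0$, and we take all indices. Now suppose $h\to0$. Define $u(x)=u_i$ on $\Omega_i$. By (A2), $u$ converges to the identity in $L^1(\Omega)$, and $T(u)\le T(X)$. Let $Q$ be a compact subset of the interior of $\Omega$.

*Step 1: Directions are nearly preserved.* Let $K_\alpha=(K-\alpha)_+$ with $0<\alpha\le1/4$. Let $\chi$ be smooth and compactly supported in the interior of $\Omega$, with $0\le\chi\le f^2$ and $\chi\ge\frac12\min_\Omega f^2$ on $Q$. Write $\nabla_\xi u=\{u(x+h\xi)-u(x)\}/h$, and set

$$
I_1=\iint\chi(x)K_\alpha(|\xi|)\,|\nabla_\xi u|\,dx\,d\xi,\qquad
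I_2=\iint\chi(x)K_\alpha(|\xi|)\,\langle e(\xi),\nabla_\xi u\rangle\,dx\,d\xi.
$$

For large $n$, we have $w_{ij}\ge K_\alpha(|x-y|/h)$ on $\Omega_i\times\Omega_j$. Thus $I_1\le(2+o(1))T(u)\le(2+o(1))T(X)$, and (A3) gives

$$
\limsup I_1\le\int f^2\int K(|\xi|)|\xi|\,d\xi.
$$

In $I_2$, move the difference quotient onto $\chi$. The $L^1$ convergence of $u$ then gives $I_2\to\int\chi\int K_\alpha(|\xi|)|\xi|\,d\xi$.

We can therefore make $\limsup(I_1-I_2)$ arbitrarily small by the choice of $\alpha$ and $\chi$. The integrand of $I_1-I_2$ is nonnegative, and $\chi K_\alpha\ge c$ on $Q\times B(0,2r_0)$ for every such choice. For a unit vector $e$ and any vector $v$,

$$
\big|v-|v|e\big|^2=2|v|\,(|v|-\langle e,v\rangle).
$$

The Cauchy–Schwarz inequality now yields

$$
\int_Q\int_{|\xi|\le2r_0}d_u(x+h\xi,x)\,d\xi\,dx=o(h). \tag{B2}
$$

*Step 2: The smoothed map is locally almost a dilation.* Let $\omega(x)$ be the average of $d_u$ over $B(x,r)^2$. Applying (B2) to a slightly larger compact set gives $\int_Q\omega=o(h)$. By Lemma 2, rescaled, there are $a_x$ and $b_x\ge0$ such that the average of $|u(y)-a_x-b_xy|$ over $B(x,r)$ is at most $C\omega(x)$.

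Put $\bar u=\eta_r*u$. Convolution with $\eta_r$ preserves affine maps. Hence $|D\bar u(x)-b_xI|\le C\omega(x)/r$, and the average of $|u-\bar u|$ over $B(x,r/2)$ is at most $C\omega(x)$.

Write $v(x)=\bar u(x)-x$ and $Dv=gI+E$, with $E$ trace-free. We have shown that, locally in $L^1$,

$$
(u-\bar u)/h\to0,\qquad v\to0,\qquad E\to0,\qquad(g+1)_-\to0. \tag{B3}
$$

*Step 3: The dilation factor tends to one.* Let $F$ be a smooth, compactly supported vector field, and write $DF=g_FI+E_F$ with $E_F$ trace-free. Applying $\sum_{k,l}\partial_k\partial_l$ to the entries gives

$$
(p-1)\Delta g_F=\sum_{k,l}\partial_k\partial_l(E_F)_{kl}.
$$

Take $F=\chi v$, where $\chi\ge0$ is now a smooth interior cutoff equal to one near $Q$. By (B3), $\|E_F\|_1\to0$. Fact (F1) then gives $g\to0$ in measure on $Q$.

Since $g_-\le1+(g+1)_-$ and $Q$ is arbitrary, $g_-\to0$ locally in $L^1$. Also,

$$
\int\chi g=-p^{-1}\int\langle\nabla\chi,v\rangle\to0.
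$$

Therefore $g\to0$ locally in $L^1$, and $\|D(\chi v)\|_1\to0$.

*Step 4: Return to the sample.* By (B3) and (F1), we can remove a set of measure $o(1)$ from $Q$ so that $|u-\bar u|=o(h)$ and $\mathcal M|D(\chi v)|=o(1)$ uniformly on the remainder. Let $G$ contain those $i$ for which $\Omega_i$ meets the remainder, say at $x_i$.

Then $|G|\ge n(\mu(Q)-o(1))$ and $u_i-X_i=v(x_i)+o(h)$ on $G$. Fact (F2) gives (B1). Letting $Q$ increase sufficiently slowly to the interior of $\Omega$ completes the proof. ∎

*Proof of Theorem 1.* Fix $M$ so large that, by Lemma 1(b), eventually at most $\epsilon n/2$ indices fail to be $M$-spread.

*Step 1: Choice of indices.* Let $S$ consist of the $i\in G$ with the following three properties.

1. The index $i$ is $M$-spread.
2. The sum $N^{-1}\sum_{k\notin G}\Gamma((X_i-X_k)/h)$ is at most $(|G^c|/n)^{1/2}$.
3. Every closed ball centered at $u_i$ contains $u_k$ for at least as many $k\in G$ as $k\notin G$.

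By (A3), the sum in property 2 has average at most $C|G^c|/n$ over $i$. So that property fails for $o(n)$ indices.

For each $i\in G$ violating property 3, choose a violating ball, and apply (F3). The number of violators is at most the sum of the $G$-counts of the selected balls. This is at most the sum of their $G^c$-counts, which is at most $C|G^c|$. Hence $|S|\ge(1-\epsilon/2-o(1))n$.

Fix $i\in S$ and $j\in G\setminus\{i\}$. Put $a=X_i-X_j$ and $s=u_i-u_j$. All estimates below are uniform over such pairs. If $|a|\ge\sqrt{\delta_n}\,h$, then (B1) already gives $|a-s|=o(|a|)$. We may therefore assume $|a|<\sqrt{\delta_n}\,h$, in which case $|s|=o(h)$.

*Step 2: Subtract the optimality equations.* Fix a small $\rho>0$. Call $k$ *near* if $|u_i-u_k|\le\rho h$, and *far* otherwise. By (A1), $a-s=\zeta(\Sigma_1+\Sigma_2+\Sigma_3)$, where

$$
\Sigma_1=\sum_k(w_{ik}-w_{jk})z_{ik},\quad
\Sigma_2=\sum_{k\text{ far}}w_{jk}(z_{ik}-z_{jk}),\quad
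\Sigma_3=\sum_{k\text{ near}}w_{jk}(z_{ik}-z_{jk}).
$$

With $\xi_k=(X_i-X_k)/h$, we have

$$
|w_{ik}-w_{jk}|\le C\Gamma(\xi_k)\frac{|a|}{h},\qquad
w_{jk}\le C\Gamma(\xi_k),\qquad
|z_{ik}-z_{jk}|\le2\min\Big(1,\frac{|s|}{|u_i-u_k|}\Big). \tag{B4}
$$

The minimum is read as $1$ when $u_k=u_i$. We claim that

$$
|a-s|\le(C\rho^{p-1}+o(1))(|a|+|s|)+\frac{Ch}{N}\sum_{k\text{ near}}\min\Big(1,\frac{|s|}{|u_i-u_k|}\Big). \tag{B5}
$$

Put $\tau=\zeta N/h=\lambda/h^2$. If $\inf h>0$, then $\tau\to0$, and (B5) follows directly from (B4) and (A3).

Now suppose $h\to0$. By property 2 and (B4), the indices outside $G$ contribute $o(N/h)(|a|+|s|)$ to $\Sigma_1+\Sigma_2$. There are $O(\rho^pN)$ indices with $|\xi_k|\le2\rho$, and they contribute $O(\rho^{p-1}N/h)(|a|+|s|)$.

For the remaining indices, (B1) gives $u_i-u_k=h(\xi_k+o(|\xi_k|))$, so they are far. Write $e_k=e(\xi_k)$. Uniformly for bounded $|\xi_k|$, Taylor expansion gives

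$$
(w_{ik}-w_{jk})z_{ik}=h^{-1}\big\{K'(|\xi_k|)\,e_ke_k^\top a+o(|a|)\big\},
$$

$$
w_{jk}(z_{ik}-z_{jk})=h^{-1}\Big\{\frac{K(|\xi_k|)}{|\xi_k|}(I-e_ke_k^\top)s+o(|s|)\Big\}.
$$

The tails in $\xi_k$ are uniformly small by (B4). Rotational symmetry and integration by parts in the radius show that

$$
-\int K'(|\xi|)\,e(\xi)e(\xi)^\top d\xi
=\int\frac{K(|\xi|)}{|\xi|}\big(I-e(\xi)e(\xi)^\top\big)\,d\xi=\kappa I,
$$

where $\kappa=\frac{p-1}{p}\int K(|\xi|)|\xi|^{-1}d\xi>0$. The ball $|\xi|\le2\rho$ contributes $O(\rho^{p-1})$ to these integrals. By (A3) and the last assertion of Lemma 3,

$$
\frac hN(\Sigma_1+\Sigma_2)=-\kappa f(X_i)(a-s)+\mathrm{err},\qquad
|\mathrm{err}|\le(C\rho^{p-1}+o(1))(|a|+|s|).
$$

Consequently,

$$
\{1+\tau\kappa f(X_i)\}(a-s)=\tau\{\mathrm{err}+h\Sigma_3/N\}.
$$

The ratio $\tau/\{1+\tau\kappa f(X_i)\}$ is bounded, however large $\tau$ is. This proves (B5).

*Step 3: Control the near terms.* Call $t\le\rho h$ *admissible* if $Mnt^p\ge1$ and

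$$
|u_k-u_i|\ge\tfrac12|X_k-X_i|\quad\text{for all }k\in G\text{ with }|X_k-X_i|>t.
$$

For admissible $t$ and $t'\ge t$, properties 3 and 1 give

$$
\#\{k:|u_k-u_i|\le t'\}\le2\,\#\{k:|X_k-X_i|\le2t'\}\le CMn(t')^p.
$$

Sum over the dyadic shells $t'=2^lt$, up to radius $\rho h$. Since $p\ge2$,

$$
\frac hN\sum_{k\text{ near}}\min\Big(1,\frac{t}{|u_i-u_k|}\Big)
\le\frac hN\,CMnt(\rho h)^{p-1}=CM\rho^{p-1}t.
$$

Thus, whenever $t$ is admissible and $|a|,|s|\le t$, inequality (B5) becomes

$$
|a-s|\le(CM\rho^{p-1}+o(1))\,t. \tag{B6}
$$

*Step 4: Conclusion.* Choose $\rho$ so that $CM\rho^{p-1}<\min(\epsilon,1)/8$. Suppose that some $j\in G\setminus\{i\}$ has $|s|<|a|/2$, and choose such a $j$ with $|a|$ largest. Step 1 gives $|a|=o(h)$. The value $t=|a|$ is admissible, by maximality and because $i$ is $M$-spread. Then (B6) contradicts $|a-s|>t/2$.

No such $j$ exists, so $t=|a|+|s|$ is admissible for every pair under consideration. Now (B6) gives (3).

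Finally, no member of $S$ shares its center with another member of $G$. At most $|G^c|=o(n)$ members of $S$ therefore belong to a larger group. Deleting them completes the proof. ∎

## Appendix C | Proofs of Theorem 2 and Corollary 1

By (A3) and convexity, there is $c_0>0$ such that $\sum_kw_{ik}\ge2c_0N$ for all $i$ and all large $n$.

**Lemma 4 (Graph isoperimetry).** *For large $n$, if $A\subset\{1,\dots,n\}$ and $\pi=|A|/n$ satisfies $c_0h^p\le\pi\le1/2$, then $T(1_A)\ge c\pi^{1-1/p}$.*

*Proof.* Put $E=\bigcup_{i\in A}\Omega_i$ and $v=\min\{\operatorname{vol}E,\operatorname{vol}(\Omega\setminus E)\}$, so that $v\ge c\pi$. Lemma 1(a) and $K(2r_0)\ge1/2$ give

$$
P:=h^{-p-1}\iint_{x,y\in\Omega,\ |x-y|\le r}|1_E(x)-1_E(y)|\,dx\,dy\le CT(1_A).
$$

Let $\psi=(\eta_r*1_E)/(\eta_r*1_\Omega)$ on $\Omega$. The denominator is at least $c$. Hence $\psi(x)=\int_\Omega k(x,y)1_E(y)\,dy$ for a kernel $k$ that is supported on $|x-y|\le r$, integrates to one in $y$, and satisfies $k\le Ch^{-p}$ and $|\nabla_xk|\le Ch^{-p-1}$. Subtracting $1_E(x)$ under the integrals gives

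$$
\|\psi-1_E\|_1\le ChP,\qquad\|\nabla\psi\|_1\le CP.
$$

If $ChP\ge v/8$, then $P\ge c\pi/h\ge c\pi^{1-1/p}$. Otherwise, $\psi\ge3/4$ on at least half of $E$, and $\psi\le1/4$ on at least half of $\Omega\setminus E$. In that case (F4) gives $P\ge cv^{1-1/p}$. ∎

*Proof of Theorem 2.* Translate so that $0\in\Omega$, and let $\ell=\operatorname{diam}\Omega$. Fix a unit vector $\theta$, and put

$$
H=\max_{x\in\Omega}\langle x,\theta\rangle,\quad y_i=\langle u_i,\theta\rangle,\quad A_t=\{i:y_i>t\},\quad\pi(t)=|A_t|/n.
$$

All bounds below are uniform in $\theta$ and in $\lambda\ge\lambda_0$.

*Step 1: Few centers are close to the supporting hyperplane.* Summing (A1) over $A_t$ gives

$$
\sum_{i\in A_t}(\langle X_i,\theta\rangle-y_i)=\zeta\sum_{i\in A_t,\,k\notin A_t}w_{ik}\frac{y_i-y_k}{|u_i-u_k|}\ge0. \tag{C1}
$$

Hence $\sum_i(y_i-t)_+\le\sum_i(\langle X_i,\theta\rangle-t)_+$. Take $t=H-2\delta$. By Lemma 1(a), a slab of width $2\delta$ contains a fraction at most $C\delta+o(1)$ of the sample. Thus, for fixed $\delta>0$ and large $n$,

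$$
\pi(H-\delta)\le C\delta. \tag{C2}
$$

*Step 2: An energy inequality.* For $t<H$, put

$$
g(u)=(\langle u,\theta\rangle-t)_+,\qquad\varrho(u)=2\ell^2-|u|^2,\qquad\phi=g^2/\varrho.
$$

The function $\phi$ has a Lipschitz gradient on $\Omega$. Along a unit-speed segment in $\Omega$, wherever $g>0$,

$$
\phi''=\frac2\varrho\Big(g'-\frac{g\varrho'}{\varrho}\Big)^2+\frac{2g^2}{\varrho^2}\ge c\,|(g^2)'|.
$$

The inequality follows from $|gg'|\le g|g'-g\varrho'/\varrho|+Cg^2$. Integrating from $u_k$ to $u_i$ gives

$$
\langle\nabla\phi(u_i)-\nabla\phi(u_k),z_{ik}\rangle\ge c\,|g(u_i)^2-g(u_k)^2|.
$$

On $A_t$, both $g(u_i)$ and $\langle\theta,X_i-u_i\rangle$ are at most $H-t$. Hence $\langle\nabla\phi(u_i),X_i-u_i\rangle\le C(H-t)^2$ on $A_t$, and this quantity vanishes elsewhere. Multiply (A1) by $\nabla\phi(u_i)/n$ and sum over $i$. The layer-cake formula gives

$$
\lambda\int_t^H2(s-t)\,T(1_{A_s})\,ds=\lambda T(g(u)^2)\le C(H-t)^2\pi(t). \tag{C3}
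$$

*Step 3: Iteration.* We claim that $\pi(H-\delta/2)\le c_0h^p$ if $\delta=\delta(\lambda_0)$ is small enough. Suppose not. By (C2), Lemma 4 then applies to $A_s$ for every $s\in[H-\delta,H-\delta/2]$.

Set $t_l=H-\delta/2-2^{-l-1}\delta$ and $\pi_l=\pi(t_l)$. Restricting the integral in (C3) to $[t_l,t_{l+1}]$ gives

$$
\pi_{l+1}^{1-1/p}\le C4^l\pi_l/\lambda_0.
$$

By (C2), we can choose $\delta$ so that $\pi_0^{1/p}\le4^{1-p}\lambda_0/C$. Induction then gives $\pi_l\le4^{-pl}\pi_0\to0$. This contradicts $\pi_l\ge\pi(H-\delta/2)>0$, and proves the claim.

*Step 4: The remaining centers.* Let $y^*=\max_iy_i$, and suppose $y^*>H-\delta/2$. By Step 3, $|A_{H-\delta/2}|\le c_0N$. Every index therefore has total weight at least $c_0N$ on the complement of this set. Apply (C1) with $t$ just below $y^*$ to obtain

$$
H-y^*\ge\frac{c_0\zeta N}{\ell}\,(y^*-H+\delta/2).
$$

Since $\zeta N=\lambda/h\ge\lambda_0$,

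$$
H-y^*\ge d_0:=\frac\delta2\cdot\frac{c_0\lambda_0}{\ell+c_0\lambda_0}.
$$

This bound also holds when $y^*\le H-\delta/2$. It holds for every $\theta$, so convexity gives $B(u_i,d_0)\subset\Omega$. ∎

*Proof of Corollary 1.* Take $\lambda_0$ from Theorem 1 and then $d_0$ from Theorem 2. A fixed positive fraction of the observations lies within $d_0/2$ of $\partial\Omega$. If $\lambda\ge\lambda_0$, each of them is at distance at least $d_0/2$ from its center. Sufficiently small distortion therefore forces $\lambda<\lambda_0$, and Theorem 1 applies. ∎

## Appendix D | Proofs of Theorems 3 and 4

*Proof of Theorem 3.* Consider a sequence with $\lambda\to0$, $|b|\le L$ and arbitrary $\nu$. Combine Appendix B, the bound $\mathcal D\le C\lambda$ and Lemma 1(b). We obtain $\delta_n\to0$, with $\delta_nn^{1/p}\to\infty$, and a set $S$ of $n-o(n)$ singletons on which (3) holds with $\epsilon=\delta_n$ and

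$$
|u_i-X_i|\le\delta_n,\qquad\operatorname{dist}(X_i,\partial\Omega)\ge2\delta_n,\qquad\min_{k\ne i}|X_k-X_i|\ge\sqrt{\delta_n}\,n^{-1/p}.
$$

Fix an integer $M$ and $\alpha\in(0,1)$. For $i\in S$, define

$$
W_i=\alpha\{y:\ X_i+y\in V_i^0,\ |y|\le Mn^{-1/p}\}.
$$

Take $y\in W_i$ and $k\in S\setminus\{i\}$. Put $a=X_k-X_i$ and $s=u_k-u_i$. The definition of $V_i^0$ gives $\langle y,a\rangle\le\alpha|a|^2/2$. So for large $n$,

$$
\langle y,s\rangle\le(\alpha/2+M\sqrt{\delta_n})|a|^2<\tfrac12(1-\delta_n)^2|a|^2\le\tfrac12|s|^2.
$$

The sets $u_i+W_i$ are therefore disjoint subsets of $\Omega$, and their points are closer to $u_i$ than to any other center indexed by $S$.

Delete from these sets all points within $Mn^{-1/p}$ of a center indexed by $S^c$. This removes total mass $o(1)$. The remainder $\tilde V_i$ lies in the Voronoi cell of the singleton $i$. Since $f$ is positive and uniformly continuous on $\Omega$, we have $\mu(\tilde V_i)\le\mu(V_i^0)$ for large $n$. With Lemma 1(c), we also obtain

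$$
\sum_{i\in S}\mu(\tilde V_i)\ge\alpha^p\{1-\exp(-cM^p)\}-o(1).
$$

By (4), uniformly over $i\in S$ and $x\in\tilde V_i$,

$$
\hat m(x)-m(x)+\nu=\sigma(X_i)\varepsilon_i+o(1).
$$

Hence, for every bounded Lipschitz $\varphi$,

$$
\Big|\int\varphi(\hat m-m+\nu)\,d\mu-\sum_i\mu(V_i^0)\varphi(\sigma(X_i)\varepsilon_i)\Big|
\le2\|\varphi\|_\infty\Big(1-\sum_{i\in S}\mu(\tilde V_i)\Big)+o(1).
$$

Let $n\to\infty$, and then let $M\to\infty$ and $\alpha\uparrow1$. Lemma 1(d) gives part (a).

For part (b), note that $R(\hat m)\ge\operatorname{Var}_\mu(\hat m-m+\nu)$. Variance is lower semicontinuous under weak convergence, because it equals $\frac12\mathbb E(Z-Z')^2$ for independent copies $Z,Z'$. Hence $\liminf R(\hat m)\ge\bar\sigma^2$. ∎

*Proof of Theorem 4.* Take $\lambda_0$ from Theorem 3 with $\epsilon=\bar\sigma^2/2$. This handles $\lambda\le\lambda_0$. For $\lambda\ge\lambda_0$, take $d_0$ from Theorem 2.

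For almost every unit vector $\theta$, a unique center $c(\theta)$ maximizes $\langle c_j,\theta\rangle$. For any other center $c'$ and any $t>0$,

$$
|c(\theta)+t\theta-c'|^2=|c(\theta)-c'|^2+2t\langle\theta,c(\theta)-c'\rangle+t^2>t^2.
$$

The segment $\{c(\theta)+t\theta:0<t<d_0\}$ thus lies in $\Omega$ and in the Voronoi cell of $c(\theta)$. In particular, $\hat m$ is affine on it. Distinct directions give disjoint segments. Integrating in polar coordinates about each center yields

$$
R(\hat m)\ge\min_\Omega f\int_{\mathbb S^{p-1}}\Lambda(\theta)\,d\theta,
$$

where

$$
\Lambda(\theta)=\min_{x:\,B(x,d_0)\subset\Omega}\ \min_{a_0,a_1\in\mathbb R}\int_0^{d_0}\{m(x+t\theta)-a_0-a_1t\}^2\,t^{p-1}\,dt.
$$

The inner minimum is a squared distance to a fixed two-dimensional subspace, so it is continuous in $(x,\theta)$. The outer minimum is over a compact set. Hence $\Lambda$ is continuous, and $\Lambda(\theta_0)>0$ because $m$ is curved. Its integral is a positive constant that does not depend on the sample or on $(\zeta,b,\nu)$. ∎

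## Appendix E | Proof of Proposition 1

The bound $\mathcal D\le C\lambda$ proves the first assertion. For the second, label the observations so that $X_1<\dots<X_n$.

We first verify that $u_1\le\dots\le u_n$ (compare [18]). Replace $|s|$ in the penalty by $(s^2+\delta^2)^{1/2}$, and call its derivative $\psi$. The smoothed minimizer is continuous in $\zeta$ and strictly ordered at $\zeta=0$. At a first value of $\zeta$ with $u_i=u_{i+1}$, its optimality equations would give

$$
0<X_{i+1}-X_i=\zeta\sum_k(w_{i+1,k}-w_{ik})\,\psi(u_i-u_k)\le0,
$$

because $K$ is nonincreasing. So the order persists, and we let $\delta\to0$.

On the monotone cone the penalty is linear. Hence $u$ is the isotonic regression of

$$
y_i=X_i+\zeta\sum_kw_{ik}\operatorname{sign}(k-i).
$$

If $u_i<u_{i+1}$, the greatest-convex-minorant description of isotonic regression gives

$$
y_i\le u_i<u_{i+1}\le\frac1l\sum_{k=1}^ly_{i+k},\qquad1\le l\le n-i. \tag{E1}
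$$

Take $i=\lfloor nt\rfloor$ with $t\in(0,1)$, and fix an integer $J$. The normalized spacings $E_k=nf(X_k)(X_{k+1}-X_k)$, for $i\le k<i+J$, converge jointly in law to independent standard exponential variables [23]. The hypotheses imply $h\to0$ and $n\zeta=\lambda/h^2\to\infty$. Using (A3) and $\int_{\mathbb R}|K'(|\xi|)|\,d\xi=2$, we obtain

$$
\frac{y_{k+1}-y_k}{\zeta}=\frac{X_{k+1}-X_k}{\zeta}+\sum_{l\ne k,k+1}|w_{k+1,l}-w_{kl}|-2w_{k,k+1}=2(E_k-1)+o_P(1).
$$

Let $S_k$ be a random walk with centered standard exponential increments. By (E1),

$$
\limsup_n\mathbb P(u_i<u_{i+1})\le\mathbb P\Big(\sum_{k=1}^lS_k\ge0\text{ for all }l\le J\Big).
$$

The event $\{\liminf_ll^{-3/2}\sum_{k\le l}S_k<0\}$ is a tail event. It has positive probability by the central limit theorem, and hence probability one. The right-hand side above therefore tends to zero as $J\to\infty$.

Finally, $q=1+\sum_i1\{u_i<u_{i+1}\}$. Dominated convergence in $t$ gives $\mathbb Eq/n\to0$. ∎
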